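# The capacity of a Gel'fand-Pinsker channel with a quantum state is uncomputable, even with classical input and output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully quantum Gel'fand-Pinsker channel in the case where the input and the output are classical symbols. The input selects a measurement of a quantum channel state, and the sender holds the purification of this state. When the measurements commute, the capacity is given by the formula of Gel'fand and Pinsker. Anshu, Hayashi and Warsi showed that a rate of the same form is achievable in general. We prove that, over all finite alphabets and state dimensions, no algorithm approximates the capacity to within any given number of bits. Consequently, this rate can lie arbitrarily many bits below the capacity, and so can its multi-letter version for any computable block length. The proof is a reduction from the undecidability of subgroup tests. Its main ingredient is a rigidity lemma, valid at every block length, which shows that a near-optimal encoder must link the channel uses in pairs.

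## I. Introduction

Gel'fand and Pinsker [1] determined the capacity of a memoryless channel whose random state $S$ is known in advance to the sender (Alice) but not to the receiver (Bob). It equals $\max\,(I[U;Y]-I[U;S])$, where $Y$ is the output and $U$ has a bounded alphabet.

Dupuis [2] introduced the quantum model, in which Alice holds a purification of $S$, and found its entanglement-assisted capacity. Boche, Cai and Nötzel [3] gave a regularized formula for a classical state and a quantum output. Anshu, Hayashi and Warsi [4] studied the fully quantum model without assistance, in the presence of an eavesdropper. Their result implies that $I[U;Y]-I[U;S]$ remains achievable when $S$ is quantum. They did not obtain a matching converse.

For a quantum receiver one expects no simple converse, since the Holevo information is already non-additive without a state [5]. To isolate the effect of the state, we let the input and the output be classical and remove the eavesdropper. Without a state the capacity is then Shannon's, and with a classical state it is that of [1]. We show that with a quantum state it is uncomputable.

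The closest non-additivity result known to us is due to Tikku, Berta and Renes [6]. They showed that private information can be non-additive when only the eavesdropper is quantum. Uncomputability was proved for channels with memory in [7], and recent results on classical networks are reviewed in [8]. The preprint [9] obtains the uncomputability of the quantum capacity from the subgroup tests of [10], [11]. We start from the same undecidable problem. Our channel, however, is memoryless and has one sender, one receiver and no quantum output.

The idea is as follows. Each channel use contains several quantum *ports*, which are measured in random bases. Alice gains rate by entangling ports of different channel uses in pairs. These pairs form a finite graph, and classical labels force this graph to pass a subgroup test. Most of the work is to show that no other encoder does as well.

We borrow several ideas: uncertainty relations for random bases [12], maximally entangled inputs to conjugate channels [13], covariant channel extensions [14], and the spectral method for intersecting families [15].

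## II. Preliminaries

All registers are finite dimensional and logarithms are to base 2. The *deficiency* of a register $A$ is
$$\mathrm D(A):=\log|A|-H(A).$$
It is convex in the state and does not increase when a subsystem is discarded. A random set has *density* $s$ if it contains each element independently with probability $s$.

**Definition 1.** A *measurement channel* consists of finite alphabets $\mathcal X,\mathcal Y$, a register $S$, and a POVM $\{M_{y|x}\}_{y\in\mathcal Y}$ on $S$ for each $x\in\mathcal X$. In each use, $S$ is maximally entangled with a register $S'$ held by Alice. On input $x$, the channel measures $S$ and gives the outcome to Bob. We write
$$\chi_l:=\frac1l\sup\big(I[U;Y^l]-I[U;S^l]\big).$$
The supremum is over states on $UX^lS^l$ with $U,X^l$ classical and $S^l$ maximally mixed.

Let $\Sigma_+$ be a finite set of free generators, and let $\Sigma$ consist of these and their inverses. Let $W_R$ be the set of reduced words of length at most $R$, including the empty word $1$. A *test* is a family $\mathcal T$ of subsets of $W_R$. Given an action of the free group on a set, the test *accepts* a point $u$ if $\{w\in W_R:wu=u\}\in\mathcal T$.

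We will use the following facts.

**Fact 1** (Subgroup tests, [10], [11]). An algorithm maps each Turing machine to $\Sigma_+$, $R\ge2$, $\mathcal T$ and a rational $\varepsilon>0$ with the following properties.

- If the machine halts, there is an action on a nonempty finite set in which every point is accepted and no generator has a fixed point.
- Otherwise, every finite action has at least a fraction $\varepsilon$ of rejected points.

The tests in [10] draw one of finitely many challenges, and we require all of them to pass. The condition on fixed points is a normalization. Add a generator $\tau$ and substitute $a\tau$ for each generator $a$ in the test. In the halting case, take two copies of the action, let $\tau$ swap them, and let $a$ act as before followed by the swap.

**Fact 2** ([4, Corollary 1(c)]). For every $l$, every rate below $\chi_l$ is achievable.

**Fact 3** (Gibbs and operator Jensen inequalities). For a state $\rho_A$ and an operator $G>0$,
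$$\mathrm D(A)\ge \mathrm{Tr}\,\rho\log G-\log(\mathrm{Tr}\,G/|A|).$$
The logarithm is operator monotone. For a POVM $\{M_z\}$ and numbers $w_z>0$, we have $\log\sum_z w_zM_z\ge\sum_z(\log w_z)M_z$.

**Fact 4** (Continuity, [16]). If $\rho_B=\sigma_B$ and $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le\eta$, then $|H(\rho_{AB})-H(\sigma_{AB})|\le2\eta\log|A|+2$.

**Fact 5** (Concentration, [17]). Let $F$ be a complex function of a Haar-random $d\times d$ unitary, with Lipschitz constant $\ell$ in the Hilbert-Schmidt norm. Then $\Pr\{|F-\mathbb EF|\ge\eta\}\le4e^{-cd\eta^2/\ell^2}$ for an absolute constant $c>0$.

## III. Main result

**Definition 2** (Code, capacity). A code of length $n$ assigns to each message a POVM on $S'^n$, whose outcome $x^n$ is the channel input. Bob decodes from $Y^n$. The capacity $C$ is the supremum of the rates achievable with vanishing average error.

**Theorem 1.** There is an algorithm which, given a Turing machine and a positive integer $\Delta$, outputs an integer $c$ and a measurement channel with matrix entries in $\mathbb Q(\mathrm i)$ such that
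$$C\ge c+\Delta\ \text{ if the machine halts},\qquad C\le c\ \text{ otherwise}.$$

**Corollary 1.** Fix any $\Delta>0$, and consider measurement channels with entries in $\mathbb Q(\mathrm i)$.

(a) No algorithm approximates $C$ to within $\Delta$ for all such channels.

(b) For every block length $l_0$ computable from the channel, there is a channel with $C>\max_{l\le l_0}\chi_l+\Delta$.

(c) The secrecy capacity of the model of [4] has no computable upper bound that is always within $\Delta$ of it, even for a classical input, a classical receiver and a trivial eavesdropper.

*Proof.* (a) Such an algorithm would decide the halting problem, by Theorem 1 with a gap larger than $2\Delta$.

(b) Carathéodory's theorem allows $|U|\le(|\mathcal X||S|^2)^l+1$. Thus $\chi_l$ is the maximum of an explicit continuous function over POVMs on $S'^l$ with a bounded number of outcomes $(u,x^l)$, and so it is computable. Now use Fact 2 and (a).

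(c) With a trivial eavesdropper, the secrecy capacity is $C$. ∎

## IV. Channel construction

Fix the output of Fact 1, and put $k=|\Sigma|$ and $m=|W_R|$.

**Parameters:** With a sufficiently small absolute rational constant $c_0$, set
$$\delta=\frac1{10R},\qquad q=c_0\min\Big\{\delta,\frac{\varepsilon}{km}\Big\},\qquad h=\lceil20km^3q^{-6}\rceil,$$
$$K=h^{12},\qquad p=h^{-9},\qquad p'=h^{-4},\qquad L=t^2,\qquad d=2^L.$$
The integer $t$ is a large multiple of 4 and is chosen last.

Constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $t\to\infty$ and is uniform in the block length and the encoder. Each such term has an explicit bound, so a sufficient $t$ is computable.

**Nodes and ports:** A *node* has a classical input $\alpha:W_{R+1}\to[d]$, called its *view*, which must satisfy
$$\{w\in W_R:\alpha(w)=\alpha(1)\}\in\mathcal T.\tag{1}$$
We may assume that a view exists, since otherwise the machine does not halt. The symbol $\alpha(1)$ is the *name* of the node. Informally, $\alpha(w)$ is the claimed name of the node reached by $w$.

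The node also has a quantum input $A$, consisting of one port $\mathbb C^d$ of each type $a\in\Sigma$. Each port has a *label* in $[d]^{W_R}$. For $a\in\Sigma_+$, port $a$ has label $(\alpha(wa))_{w\in W_R}$ and port $a^{-1}$ has label $(\alpha(w))_{w\in W_R}$. Two ports *match* if their labels are equal and their types are equal or inverse.

**Bases:** Call two subspaces *almost orthogonal* if their unit vectors have overlaps smaller than $2^{-t/4}$. The next lemma is proved in the Appendix.

**Lemma 1.** For large $t$ one can compute, for each type and label, $K$ orthonormal bases $\{e_{\theta,y}\}_{y\in[d]}$, $\theta\in[K]$, with entries in $\mathbb Q(\mathrm i)$. Inverse types with equal labels have complex conjugate bases, and the following hold.

(a) For one type and label, and $\theta\ne\tilde\theta$, any $4d2^{-t}$ vectors of basis $\theta$ and any $4d2^{-t}$ vectors of basis $\tilde\theta$ have almost orthogonal spans.

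(b) Let $e,e'$ be the bases of two ports that do not match. Let $\mathcal L,\tilde{\mathcal L}\subseteq[d]^2$ have at most $d^{1/4}$ elements in each row and column. For all $\theta,\tilde\theta$ and all $\theta'\neq\tilde\theta'$, the spans of
$$\{e_{\theta,y}\otimes e'_{\theta',y'}\}_{(y,y')\in\mathcal L}\quad\text{and}\quad\{e_{\tilde\theta,y}\otimes e'_{\tilde\theta',y'}\}_{(y,y')\in\tilde{\mathcal L}}$$
are almost orthogonal.

We write $\lambda=(\theta,y)$. A set $\Lambda\subseteq[K]\times[d]$ is *sparse* if it has at most $4d2^{-t}$ elements for each $\theta$. By (a), for sparse $\Lambda$ the Gram matrix of $\{e_\lambda\}_{\lambda\in\Lambda}$ is within $o(1)$ of the identity in operator norm. In particular,
$$\sum_{\lambda\in\Lambda}|e_\lambda\rangle\langle e_\lambda|\le(1+o(1))\,\mathbb I.\tag{2}$$

**Two outputs:** We define two alternative ways to process a node. All random choices are independent.

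The classical output $O\in[d]^k$ has one symbol per port. With probability $q$, this symbol is the outcome of measuring the port in a uniformly random one of its $K$ bases. Otherwise it is uniform.

The quantum output $E$ has one register per port and one name register. With probability $p$ a port is *delivered*. Its register then holds the port, its label, and $m-j$ uniform symbols from $[d]$ as padding, where $j$ is the number of distinct entries in the label. The alphabet of padded labels has size at most $m^md^m$. With probability $p'$ the name is delivered to the name register. Registers that receive no delivery are maximally mixed.

An *input* $\omega$ to $n$ nodes is a distribution $P(\alpha^n)$ on views, together with arbitrary states $\omega_{\alpha^n}$ of the $N=nk$ ports. Define
$$\mathsf G(\omega):=\mathrm D(O^n)-\mathrm D(E^n),\qquad \mathsf G^*:=\sup_{n,\omega}\mathsf G(\omega)/n.$$

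**Lemma 2.** The following hold for large $t$.

(a) If the machine halts, some input has $\mathsf G(\omega)\ge\frac{NL}K\big(\frac{q^2}2-\frac{q^6}2\big)$ and a uniform output $O_u$ at each node $u$.

(b) Otherwise, $\mathsf G^*\le\frac{kL}K\big(\frac{q^2}2-q^6\big)$.

**The channel:** For each view $\alpha$, let $V_\alpha:A\to EF$ be a Stinespring isometry of the map $A\to E$, with a common register $F$. We can take its entries to be rational. Indeed, the Kraus operators are 0/1 matrices times square roots of rationals, and every positive rational is a sum of rational squares.

Let $\mathcal G_E,\mathcal G_F$ be the groups of signed permutation matrices on $E,F$. Averaging over either group completely depolarizes the corresponding register. Put $r=\lceil3\log^2|E|\rceil$.

The channel state is $S=EF$. The input is $x=(\alpha,g,g',\xi)$, with $g\in\mathcal G_E$, $g'\in\mathcal G_F$ and $\xi\in\{0,1\}^r$. The channel applies $g\otimes g'$ to $S$ and tests whether the result lies in the range of $V_\alpha$.

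- If it does, the channel applies $V_\alpha^\dagger$, produces $O$, and outputs $Y=(g,O,\xi)$.
- If it does not, we say that the use *fails*, and $Y$ is uniform.

This is a measurement channel with entries in $\mathbb Q(\mathrm i)$.

**Lemma 3.** Let $c_1=\log|\mathcal G_E|+r$. Then $C\le c_1+\mathsf G^*+4$. Further, $C\ge c_1+\mathsf G(\omega)/n$ for every input $\omega$ under which each $O_u$ is uniform.

Lemmas 3 and 2 are proved in Sections V and VI. We first deduce the theorem from them.

*Proof of Theorem 1.* Take $t$ large enough for the lemmas and for $kLq^6/(2K)\ge\Delta+6$. Compute an integer $c$ with
$$c-2\le c_1+\tfrac{kL}K\big(\tfrac{q^2}2-q^6\big)+4\le c.$$
Both claims now follow from Lemmas 2 and 3. ∎

## V. Proof of Lemma 3

### A. Achievability

Take $l$ copies of $\omega$ and permute the $nl$ nodes by a uniform permutation $\pi$. At each node choose $g,g',\xi$ uniformly, and apply $(g\otimes g')^\dagger V_\alpha$. This defines a state on $X^{nl}S^{nl}$ in which $S^{nl}$ is maximally mixed and no use fails.

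Let $U=(\pi,g^{nl},\xi^{nl})$. Given $U$, the registers $F$ are maximally mixed and independent of the registers $E$. Hence $I[U;S^{nl}]=l\,\mathrm D(E^n)$.

The sequence $O^{nl}$ is exchangeable, and its type tends in probability to the uniform distribution as $l\to\infty$. Therefore $H(O^{nl})/(nl)\to kL$, and
$$I[U;Y^{nl}]/l\to nc_1+\mathrm D(O^n).$$
Fact 2 gives the lower bound.

### B. Converse

Fix a message of a code of length $n$. Given this message, $S^n$ is still maximally mixed. Let $\phi_u$ be the probability that use $u$ fails, and let $\phi$ be the average of the $\phi_u$.

After the rotation $g\otimes g'$ and the range test, apply $V_\alpha^\dagger$ on success and prepare a fixed state of $A$ on failure. For each value of $g^n$ this defines an input to $n$ nodes. Denote its two outputs by $\bar O^n$ and $\bar E^n$.

The failure pattern has entropy at most $n$. Given this pattern, the successful outputs contain the corresponding values $(g_u,\bar O_u)$, and the failed outputs are independent and uniform. Thus
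$$H(Y^n)\ge H(g^n,\bar O^n)+n\phi r-n.\tag{3}$$
Further, with $E^n$ denoting the part of $S^n$,
$$H(g^n)\overset{a}\ge n\log|E|-H(E^n|g^n)\overset{b}\ge n\log|E|-H(\bar E^n|g^n)-n\big(3\sqrt\phi\log|E|+2\big).\tag{4}$$
Here $a$ holds because $E^n$ is maximally mixed before the rotation, and the rotation preserves $H(E^n|g^n)$.

For $b$, apply the above map followed by $V_\alpha$ to one use at a time. At use $u$ this changes the state by at most $\sqrt{2\phi_u}$ in trace distance, and leaves the marginal on $g^n$ and the other registers $E$ unchanged. Then $b$ follows from Fact 4 and the concavity of the square root.

The definition of $\mathsf G^*$ gives
$$n\log|E|-H(\bar E^n|g^n)+H(\bar O^n|g^n)\ge n(kL-\mathsf G^*).$$
Also, $\phi r-3\sqrt\phi\log|E|\ge-1$. Hence (3) and (4) give $H(Y^n)\ge n(kL-\mathsf G^*-4)$ for every message. Since $\log|\mathcal Y|=c_1+kL$, Fano's inequality completes the proof. ∎

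## VI. Proof of Lemma 2

### A. The halting case

Let the nodes be the points of the action in Fact 1. Colour them with $|W_{2R}|$ colours, so that distinct points within distance $2R$ have distinct colours. Give the colours disjoint subsets of $[d]$, each of size $\lfloor d/|W_{2R}|\rfloor$. Each node independently draws a uniform name from the subset of its colour.

Let $\alpha_u(w)$ be the name of $wu$. Then (1) holds. For $a\in\Sigma_+$, put port $a$ of $u$ and port $a^{-1}$ of $au$ in the state $d^{-1/2}\sum_y|yy\rangle$. Paired ports lie at different nodes, so each $O_u$ is uniform.

Paired ports have equal labels and hence conjugate bases. With probability $q^2/K$, both are measured with the same $\theta$, and their outcomes agree. The measurement choices have entropy at most $N\log(K+1)$. Thus
$$\mathrm D(O^n)\ge NLq^2/(2K)-o(NL).$$

By convexity, we may bound $\mathrm D(E^n)$ after conditioning on what is delivered. The ports are independent of the labels and names. A pair with both ports delivered contributes $2L$, which gives $p^2NL$ on average.

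Call each padded label and each name an *item*. Two items *overlap* if they involve the name of a common node. A delivered item that overlaps no other delivered item is independent of the rest and has deficiency $o(L)$. Any other delivered item contributes at most $mL+o(L)$.

Each node is involved in at most $km$ labels, and two name items never overlap. So the expected number of delivered items with an overlap is at most
$$Np(km^2p+mp')+np'\cdot kmp\le3km^2pp'N.$$
Since $pp'=1/(hK)$, we get $\mathrm D(E^n)\le4km^3NL/(hK)+o(NL)$. The choice of $h$ gives (a).

### B. The non-halting case

Suppose that some input satisfies
$$\mathsf G(\omega)\ge\frac{NL}K\Big(\frac{q^2}2-q^6\Big).\tag{5}$$
We construct a finite action that contradicts Fact 1.

**Records:** Give each port $j$ an independent *mode* $\kappa_j$. It consists of a uniform $\theta_j\in[K]$ and, with probability $1/L$, a uniform *fake* symbol from $[d]$. A port without a fake symbol is *genuine* and is measured in basis $\theta_j$.

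The *record* of $j$ is $\theta_j$ together with the outcome or the fake symbol. It does not show which case occurred. We write $B_J$ for the records of a set $J$ of ports.

**Lemma 4.** Fix $J$, and let $Z$ be a classical variable obtained from the views and the ports outside $J$. Then $I[Z;B_J]\le3NL/K$. Also, $\mathrm D(O^n)\le3NL/K$.

*Proof.* For any state of one port, let $Y^\theta$ be its outcome in basis $\theta$. The outcomes $\lambda$ with probability above $2^t/d$ form a sparse set. By (2),
$$\sum_\theta\big(L-H(Y^\theta)\big)\le2L+Kt\le3L.$$
Apply this to the ports of $J$ in turn, conditioning on the views, on $Z$, and on the earlier bases and outcomes. Given $Z$ and the bases, the outcomes in $J$ then have entropy at least $|J|L(1-3/K)$. Fake symbols only increase this entropy, which proves the first claim. The second follows by taking $Z$ trivial and using convexity. ∎

By (5) and Lemma 4,
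$$\mathrm D(E^n)\le3NL/K.\tag{6}$$
The following rigidity lemma is proved in Sections VII and VIII.

**Lemma 5.** Assume (5). There are an independent random set $J$ and, for each port $i$, a list $\mathcal N_i$ of at most $d^{3\delta}$ other ports, with two properties. The lists are functions of $(J,B_J)$. The expected number of ports $i$ that match no member of $\mathcal N_i$ is $O(q)N$.

**Nearby nodes have distinct names:** Join two nodes if one of them has a port on a list of the other. Call a node a *hub* if its degree exceeds $d^{4\delta}$. There are at most $2Nd^{-\delta}=o(n)$ hubs. Let $\Gamma$ be the graph with the hubs deleted.

Call a node $u$ of $\Gamma$ *exposed* if its name is either

1. an entry of the view of a hub that has a port on a list of $u$, or
2. the name of another node within distance $R$ in $\Gamma$.

Let $\zeta$ be the expected number of exposed nodes, and let $Z^n$ be the name registers of $E^n$. Then
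$$\begin{aligned}nL-\frac{3NL}K&\overset{a}\le H(Z^n)\\&\overset{b}\le H(Z^n\mid J,B_J,\text{views of hubs})+\frac{3NL}K+o(nL)\\&\overset{c}\le nL-\frac{p'^2L}4\,\zeta+\frac{3NL}K+o(nL),\end{aligned}$$
where $a$ follows from (6), and $b$ follows from Lemma 4 and the bound on the number of hubs.

For $c$, use the chain rule in a uniformly random order. At node $u$, collect the entries in case 1 and the values $Z_v$ of the earlier nodes within distance $R$. Since $4\delta R=2/5$, this collection has at most $\sqrt d$ symbols. If $u$ is exposed, it contains $Z_u$ with probability at least $p'^2/2$. In that event we save $L/2$ bits, at the cost of one bit per node to indicate the event.

It follows that $\zeta\le24N/h^4+o(N)$.

**The action:** Call a port $i$ *proper* if it matches a member of $\mathcal N_i$ and its node is neither a hub nor exposed. By Lemma 5 and the bound on $\zeta$, we can fix a realization with $O(q)N$ improper ports.

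For a proper port of type $a\in\Sigma_+$ at $u$, choose a matching port on its list, at a node $v$. The common label contains the name of $u$. So $v$ is not a hub, since otherwise $u$ would be exposed. The matching port has type $a^{-1}$, since otherwise $v$ would be a different node with the same name as $u$. Therefore
$$\alpha_v(w)=\alpha_u(wa)\qquad(w\in W_R).\tag{7}$$
Set $\sigma_a(u)=v$. If $\sigma_a(u)=\sigma_a(u')=v$, then $u$ and $u'$ both have the name $\alpha_v(a^{-1})$ and lie within distance 2 in $\Gamma$. Hence $u=u'$. Extend each $\sigma_a$ arbitrarily to a permutation of the nodes. This defines an action of the free group.

For all but $O(q)mN$ nodes $u$, every walk of length at most $R$ from $u$ uses only edges defined by proper ports. Such a node is not exposed. By (7) and induction along the reduced word, $\alpha_u(w)$ is the name of $wu$ for all $w\in W_R$.

Thus $\alpha_u(w)=\alpha_u(1)$ if and only if $wu=u$, and (1) shows that $u$ is accepted. The rejected fraction is $O(q)km<\varepsilon$, by the choice of $c_0$. This contradicts Fact 1 and proves (b). ∎

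## VII. A monogamy lemma for records

We show that two disjoint sets of records rarely predict the same outcome of a port. We continue to assume (5).

Choose a uniform port $i$, the views, the modes, and the records of all ports other than $i$. Then measure port $i$ in basis $\theta$, with no fake symbol, and call the outcome $y$. Let $\nu$ be the *sum* of these $K$ probability measures over $\theta$. We write $\nu[\cdot]$ for its integral.

For a set $J$ define
$$\ell_J:=\frac1L\log\Big(d\,\Pr\{y\mid i,\theta,B_{J\setminus i}\}\Big),\qquad f_J:=\max\{\ell_J-1/t,\,0\}.$$
The conditional probability is not conditioned on the views.

Call a function *sparse* if its support in $\lambda=(\theta,y)$ is sparse whenever its other arguments are fixed. We have $0\le f_J\le1-1/t$, and any linear combination of four functions $f_J$ is sparse.

A *disjoint pair of density $s$* is a random pair $(J,J')$ formed by placing each port independently in $J$, in $J'$ or in neither, with probabilities $s$, $s$ and $1-2s$.

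**Lemma 6.** For a disjoint pair of density $s\le q$, we have $\mathbb E\,\nu[f_Jf_{J'}]\le q^{13}$.

*Proof.* Couple $(J,J')$ with the set $T$ of delivered ports, independently across ports, so that the three sets are disjoint. The records of $J$ and $J'$ then coexist with $E^n$.

On the register of $E^n$ belonging to port $i$, let $Q_\lambda$ project the port onto $e_\lambda$, controlled on the label in that register. Its normalized trace is $1/d$. Put $Q_\perp=\mathbb I$.

For $i\in T$, the records $B_{J'}$ determine the sparse set $\Lambda_i=\{\lambda:f_{J'}>0\}$. Measure this register with the operators $\frac12Q_\lambda$, $\lambda\in\Lambda_i$, completed by an outcome $\perp$. This is a POVM by (2). Call the result $Z_i$, and put $Z_i=\perp$ for $i\notin T$.

Whatever the sets and records are, the operator $M_z$ of a joint outcome $z$ satisfies $M_z\le Q_z:=\bigotimes_iQ_{z_i}$. Let $|z|$ count the entries other than $\perp$, and put
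$$w_z=(\Pr\{Z=z\}+\eta)\,d^{|z|},\qquad G=\sum_zw_zQ_z .$$
The operator $G$ does not depend on the sets or the records. By Fact 3, $\log G\ge\sum_z(\log w_z)M_z$. We apply the Gibbs inequality to $G$ and let $\eta\downarrow0$ to get
$$\mathrm D(E^n)\ge L\,\mathbb E|Z|-H(Z).\tag{8}$$

For fixed sets, $Z$ is obtained without using the ports in $J$. Hence
$$\begin{aligned}H(Z)&\overset{a}\le H(Z\mid J,J',T,B_J)+\frac{3NL}K+2N\\&\overset{b}\le L\,\mathbb E|Z|-\frac{pNL}2\,\mathbb E\,\nu\big[f_J\,\mathbf 1\{f_{J'}>0\}\big]+\frac{3NL}K+o(NL),\end{aligned}$$
where $a$ follows from Lemma 4.

For $b$, bound the conditional entropy of each $Z_i$ by a cross-entropy. Give weight $1$ to $\perp$ and weight $1/d+\Pr\{y\mid i,\theta,B_{J\setminus i}\}\ge d^{f_J-1}$ to $(\theta,y)$. These weights sum to $2K+1$.

Combining this with (6) and (8) gives
$$\mathbb E\,\nu[f_Jf_{J'}]\le12/(pK)+o(1)=12h^{-3}+o(1)\le q^{13}.\qquad∎$$

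To exploit this bound we use the following spectral inequalities. For a function $u$ of sets, write $\partial_ju(J)=u(J\cup j)-u(J\setminus j)$.

**Lemma 7.** Let $u$ take values in a Hilbert space. Let $(J,J')$ be a disjoint pair of density $0<s\le1/2$, and put $\beta=\mathbb E\langle u(J),u(J')\rangle$. Then
$$\|\mathbb Eu\|^2\le|\beta|+s\,\mathbb E\|u\|^2,\tag{9}$$
$$\|\mathbb Eu\|^2\le|\beta|+s^2\sum_j\|\mathbb E\partial_ju\|^2+8s^3\,\mathbb E\|u\|^2,\tag{10}$$
$$s(1-s)\sum_j\|\mathbb E\partial_ju\|^2\le\mathbb E\|u\|^2.\tag{11}$$

*Proof.* Expand $u$ in products of the orthonormal functions $(\mathbf 1\{j\in J\}-s)/\sqrt{s(1-s)}$. Let $a_l$ be the squared norm of the part of degree $l$. Then
$$a_0=\|\mathbb Eu\|^2,\qquad a_1=s(1-s)\sum_j\|\mathbb E\partial_ju\|^2,\qquad\sum_la_l=\mathbb E\|u\|^2.$$
This gives (11).

With $\varrho=s/(1-s)\le 1$, we have $\beta=\sum_l(-\varrho)^la_l$. The bound $\beta\ge a_0-\varrho(\mathbb E\|u\|^2-a_0)$ gives (9). The bound $\beta\ge a_0-\varrho a_1-\varrho^3\,\mathbb E\|u\|^2$ gives (10). ∎

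## VIII. Proof of Lemma 5

We first turn functions into vectors. Let $\psi_{\alpha^n}$ purify $\omega_{\alpha^n}$. For fixed modes $\kappa$, let $b$ range over the possible records of the ports other than $i$. Let $\Pi_b$ project the genuine ports among these onto their outcomes in $b$. For a real function $g$ on the space of $\nu$, define
$$\widehat g(\kappa):=\bigoplus_{i,\alpha^n}\sqrt{P(\alpha^n)/N}\ \sum_{b,\lambda}g\cdot\big(\Pi_b\otimes|e_\lambda\rangle\langle e_\lambda|\big)\psi_{\alpha^n}.$$
Let $\Psi$ be the unit vector $\bigoplus_{i,\alpha^n}\sqrt{P(\alpha^n)/N}\,\psi_{\alpha^n}$. Then
$$\mathbb E_\kappa\langle\Psi,\widehat g\rangle=\nu[g],\qquad \mathbb E_\kappa\|\widehat g\|^2=(1+o(1))\,\nu[g^2]\quad\text{for sparse }g.\tag{12}$$
The second identity follows from the Gram matrix bound preceding (2). Its error is multiplicative, so it can be summed over any number of ports.

**Step 1: Knowledge grows linearly with the density.** Let $\varphi(s)=\mathbb E\,\nu[\ell_J]$, where $J$ has density $s$. Since conditioning reduces entropy, $\varphi$ is nonnegative and nondecreasing. It is a polynomial in $s$.

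Let $\Phi(s)$ be the expected deficiency of the symbols in $B_J$, given $J$ and the bases. Differentiating and using the chain rule gives $\Phi'(s)\le NL\varphi(s)/K$. The fake symbols and their positions have entropy at most $2N$. So convexity gives $\mathrm D(O^n)\le\Phi(q)+2N$. By (5),
$$\int_0^q\varphi(s)\,ds\ge q^2/2-2q^6.\tag{13}$$

Put $u(J)=\mathbb E_\kappa\widehat{f_J}$ and $\mu(s)=\mathbb E\,\nu[f_J]$. By (12),
$$\|\mathbb Eu\|\ge\mu,\qquad\mathbb E\|u\|^2\le\mu+o(1).$$
The vector $\widehat{f_J}$ depends only on the modes in $J$. For disjoint sets we therefore have $\langle u(J),u(J')\rangle=\mathbb E_\kappa\langle\widehat{f_J},\widehat{f_{J'}}\rangle$. Polarizing (12) and using Lemma 6 gives $|\beta|\le q^{13}+o(1)$.

Now (9) yields $\mu^2\le s\mu+q^{12}$. Thus, for $s\le q$,
$$\varphi(s)\le\mu(s)+K/t\le s+2q^6.$$
By (13), the nonnegative function $s+2q^6-\varphi(s)$ has integral at most $3q^6$ on $[0,q]$. If $\varphi(s)=s-a$ at some point with $a>0$, monotonicity makes this integral at least $a^2/2$. Hence $\varphi(s)\ge s-3q^3$ on $[0,q]$.

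By the mean value theorem, we can fix $s\in[q/2,q]$ such that
$$\varphi'(s)\le1+O(q^2),\qquad\mu(s)=s\,(1\pm O(q^2)).\tag{14}$$
From now on $J$ has density $s$.

**Step 2: Knowledge comes from single ports.** Write $\partial_j$ for $f_{J\cup j}-f_{J\setminus j}$, and put $v_j=\mathbb E_{J,\kappa}\widehat{\partial_j}$. By (10) and (14),
$$\sum_j\|v_j\|^2\ge1-O(q^2).\tag{15}$$

Let $\iota=(\ell_{J\cup j}-\ell_{J\setminus j})\ln d$. This is a log-likelihood ratio, so $\nu[e^{-\iota}]\le\nu[1]$. For all real $\iota$,
$$\iota+e^{-\iota}-1\ge\frac{\iota^2}{2+\max\{\iota,0\}}.$$
Moreover, $\partial_j\ln d$ lies between $0$ and $\iota$. Say that $j$ is a *link* if $\partial_j\ge1-\delta$. For large $t$ we obtain
$$\begin{aligned}\varphi'(s)=\sum_j\frac{\mathbb E\,\nu[\iota]}{\ln d}&\ge\sum_j\mathbb E\,\nu\Big[\frac{\partial_j^2}{\max\{\partial_j,0\}+2/\ln d}\Big]\\&\ge\sum_j\mathbb E\,\nu\big[\partial_j^2\,(1+\delta\,\mathbf 1\{j\text{ is not a link}\})\big].\end{aligned}$$
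Comparing this with (12), (14) and (15) gives
$$\sum_j\mathbb E\,\nu[\partial_j^2]=1\pm O(q^2),\qquad\sum_j\mathbb E\|\widehat{\partial_j}-v_j\|^2=O(q^2),\tag{16}$$
$$\sum_j\mathbb E\,\nu\big[\partial_j^2\,\mathbf 1\{j\text{ is not a link}\}\big]=O(q^2/\delta).\tag{17}$$
In particular, $\sum_j\mathbb E\,\nu\{j\text{ is a link}\}=O(1)$.

**Step 3: The lists.** Fix $i\ne j$, the set $J$, and a value $b$ of $B_{J\setminus\{i,j\}}$. Let $(\theta',y')$ denote the record of $j$. Let $\mathcal L_{\theta\theta'}$ be the set of pairs $(y,y')$ for which $j$ is a link. On this set, with the bases suppressed from the notation,
$$\Pr\{y|b,y'\}\ge d^{-\delta},\qquad\Pr\{y|b\}\le d^{\delta-1}\Pr\{y|b,y'\},\qquad\Pr\{y'|b\}\ge\frac1{dL}.\tag{18}$$
The last inequality is the reason for the fake symbols.

Each pair in $\mathcal L_{\theta\theta'}$ thus has probability at least $d^{-1-\delta}/L$. Each $y'$ occurs in at most $d^\delta$ pairs, and each $y$ in at most $Ld^{2\delta}$ pairs. Both numbers are below $d^{1/4}$.

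Call $j$ a *candidate* for $i$ if $|\mathcal L_{\theta\theta'}|>d^{1-\delta}$ for some $\theta,\theta'$. This is determined by $(J,B_J)$. Given $b$, the event that a candidate is a link has $\nu$-mass at least $d^{-2\delta}/(KL)$. So the expected number of candidates for a uniform $i$ is $O(KLd^{2\delta})$.

Let $\mathcal N_i$ be the set of candidates if there are at most $d^{3\delta}$ of them, and let it be empty otherwise. The second case has probability $o(1)$.

A pair $(y,y')$ with fake $y'$ has probability $\Pr\{y|b\}/(dL)$. By (18), fake symbols account for at most a fraction $d^{\delta-1}$ of the mass of the links.

**Step 4: Almost all links are matching candidates.** Call $j$ *bad* if it is not a candidate for $i$ or does not match $i$. This depends only on $i$, the views, $J$ and $b$. It therefore defines a projector $\mathsf P_j$ that does not depend on $\kappa_j$. Decompose
$$\mathsf P_j\widehat{\partial_j}=w_j+r_j,$$
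where $w_j$ is the contribution of genuine links and $r_j$ is the remainder. By (12), (17) and Step 3,
$$\sum_j\mathbb E\|r_j\|^2=O(q^2/\delta).$$

Fix $J$ and all modes except $\kappa_j$. Work in one of the orthogonal blocks indexed by $(i,\alpha^n,b)$ in which $j$ is bad. When $j$ is measured in basis $\theta'$, the vector $w_j$ is a sum of $K$ terms, one for each $\theta$. On ports $i$ and $j$, term $\theta$ is supported on the span of the product vectors indexed by $\mathcal L_{\theta\theta'}$.

Terms with different $\theta'$ are almost orthogonal. If the ports do not match, this is Lemma 1(b). If $j$ is not a candidate, it is Lemma 1(a) applied at port $j$. Terms with the same $\theta'$ and different $\theta$ are almost orthogonal by Lemma 1(a) at port $i$, because each $y'$ has at most $d^\delta$ partners.

Averaging over the mode of $j$ therefore almost cancels $w_j$:
$$\|\mathbb E_{\kappa_j}w_j\|^2\le(1/K+o(1))\,\mathbb E_{\kappa_j}\|w_j\|^2.$$
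We obtain
$$\tfrac12\,\mathbb E_{\kappa_j}\|w_j\|^2\overset{a}\le\mathbb E_{\kappa_j}\|w_j-\mathsf P_jv_j\|^2\overset{b}\le2\,\mathbb E_{\kappa_j}\|\widehat{\partial_j}-v_j\|^2+2\,\mathbb E_{\kappa_j}\|r_j\|^2,$$
where $a$ holds because $\mathsf P_jv_j$ does not depend on $\kappa_j$, and $b$ follows from the triangle inequality.

Call a link *good* if it is a matching candidate. Summing over $j$ and using (12), (16) and (17) gives
$$\sum_j\mathbb E\,\nu\big[\partial_j^2\,\mathbf 1\{j\text{ is not a good link}\}\big]=O(q^2/\delta).\tag{19}$$

**Step 5: A good link almost always exists.** It remains to exclude that the good links are concentrated on a rare event. Put $g_j=\mathbb E_J\partial_j$ and $X=\sum_jg_j^2$.

Apply (12) to the difference of $\partial_j$ at two independent sets $J$. By (16),
$$\sum_j\mathbb E\,\nu[(\partial_j-g_j)^2]=O(q^2),\qquad\text{and hence}\qquad\nu[X]\ge1-O(q^2).\tag{20}$$

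At each point of the space of $\nu$, apply Lemma 7 to the scalar function $J\mapsto f_J$, with $\beta_0=\mathbb Ef_Jf_{J'}$. Since $f_J^2\le f_J$, inequality (9) gives $\mathbb Ef_J\le s+\beta_0/s$. Then (11) gives
$$X\le\frac{1+\beta_0/s^2}{1-s}.\tag{21}$$

Let $\mathcal A$ be the event that some good link exists. By (19) and (20), the integral of $X$ outside $\mathcal A$, averaged over $J$, is $O(q^2/\delta)=O(q)$. On $\mathcal A$ we use (21) and Lemma 6. Together with (20), this gives
$$\mathbb E\,\nu(\mathcal A)\ge1-O(q).$$

Finally, suppose that there are at most $d^{3\delta}$ candidates, and fix everything except $\lambda$. By (18), $\mathcal A$ holds for at most $d^{4\delta}$ values of $y$ for each $\theta$. It holds for none unless $\mathcal N_i$ contains a port matching $i$. By (2),
$$\mathbb E\,\nu(\mathcal A)\le\Pr\{\mathcal N_i\text{ contains a port matching }i\}+o(1).$$
This proves Lemma 5 and completes the proof of Theorem 1. ∎

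## IX. Discussion

We have shown that the capacity of the model of [4] is uncomputable even when the only quantum systems are the channel state and its purification. The regularization in [4, Corollary 1(c)] is therefore necessary for a classical receiver, and it has no computable rate of convergence.

Our method has two key points. The first is inequality (8), which bounds the entropy of a quantum system by a measurement chosen with outside information. It lets us work with classical records throughout. The second is the near-equality case of Lemma 7. It shows that the vector describing a link hardly depends on the basis in which the linked port is measured. For random bases, this forces the two ports to match.

The alphabets and the state dimension in Theorem 1 grow with the machine, and the gap is additive. We leave open the case of a fixed state dimension, and approximation within a constant factor. The theorem does not exclude formulas with auxiliary systems of unbounded size, and it makes no claim about wiretap channels with a classical state.

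## Appendix: Proof of Lemma 1

For each type in $\Sigma_+$, each label and each $\theta$, choose an independent Haar-random basis. Use the conjugate bases for the inverse types. The number of bases is polynomial in $d$.

**Step 1: Reduction to flat vectors.** Call a vector *flat* if it is the normalized indicator of a nonempty set. Let $x_1\ge\dots\ge x_D\ge x_{D+1}=0$ with $\sum_jx_j^2\le1$. Then $x$ is a combination of flat vectors, supported inside the support of $x$, with total coefficient
$$\sum_j(x_j-x_{j+1})\sqrt j\le\sum_jx_j/\sqrt j\le\sqrt{1+\ln D}.$$
A complex vector splits into four nonnegative parts, and $D\le d^2$ in our applications. So it suffices to bound overlaps for flat coefficient vectors, at the cost of a factor $O(t^2)$.

**Step 2: Property (a).** The overlap of two flat vectors is a 1-Lipschitz function, with mean zero, of the Haar unitary that changes between the two bases. By Fact 5, it exceeds $2^{-t/3}$ in modulus with probability at most $4\exp(-cd2^{-2t/3})$. There are at most $d^{8d2^{-t}}$ pairs of supports. A union bound over supports and bases gives failure probability $o(1)$.

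**Step 3: Property (b).** Regard the two flat coefficient vectors as $d\times d$ matrices $X,\tilde X$. Let $M$ be the larger of their support sizes. The overlap is
$$\mathrm{Tr}[\tilde X^\dagger VXU^{\mathsf T}],$$
where $V$ and $U$ are the changes of basis at the first and second port. Since $\theta'\ne\tilde\theta'$ and the ports do not match, $U$ is Haar-distributed and independent of $V$.

As a function of $U$, the overlap has mean zero. Its Lipschitz constant is at most
$$\|\tilde X^\dagger VX\|_2\le\min\{\|X\|_\infty,\|\tilde X\|_\infty\}\le d^{1/4}/\sqrt M,$$
where the last inequality follows from the bound on rows and columns. By Fact 5, the overlap exceeds $d^{-1/8}$ in modulus with probability at most $4\exp(-cMd^{1/4})$. For each $M$ there are at most $d^{4M}$ pairs of supports. A union bound again gives failure probability $o(1)$.

**Step 4: Effectivity.** For large $t$ we have $O(t^2)\max\{2^{-t/3},d^{-1/8}\}<2^{-t/4}$, so suitable bases exist. Properties (a) and (b) are finitely many strict inequalities, and they are decidable for entries in $\mathbb Q(\mathrm i)$. Unitaries with such entries are dense, by the Cayley transform. Enumerating them therefore finds the required bases. ∎
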